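# Optimal Stopping via Wide Randomized Recurrent Networks: Affine Readouts and Wrong Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a randomized recurrent neural network can learn when its width grows and the distribution of its weights stays fixed. Feed-forward networks become universal in this limit. We prove that recurrent tanh networks become affine in the current input, provided the past has at least 34 coordinates. The readout weights are unrestricted, and the degree one is attained. More generally, every polynomially growing gain imposes a bound on the degree once the past has enough coordinates. As a consequence, randomized recurrent least squares Monte Carlo does not converge to the price of a Black–Scholes max call. We also give a counterexample for the nested sampling scheme under which its convergence was claimed.

## 1 Introduction

Regression methods for optimal stopping project the continuation value onto a finite set of basis functions (Longstaff and Schwartz, 2001). Their convergence rests on the span becoming dense as functions are added. Herrera, Krach, Ruyssen and Teichmann (2024), abbreviated HKRT, take as basis the neurons of a network with random hidden weights. For path-dependent problems they use a recurrent network and call the method randomized recurrent least squares Monte Carlo (RRLSM). They state that its price becomes correct as the numbers of paths and neurons grow.

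Adding neurons has a different effect in a recurrent network than in a feed-forward one, because it also increases the signal that the neurons receive. Neither the algorithm of HKRT nor their convergence statement rescales the weights with the width. This raises a question: **which functions do the neurons span in that limit?**

We show that the network still recovers the current input, but loses every nonlinear function of it. This happens in fixed dimension, with infinitely many samples, and even if exponentially large readout weights are allowed. It disproves the convergence statement for RRLSM (HKRT, Section 4.1). A separate argument disproves the proposition on which that statement rests (HKRT, Appendix C).

Our results do not concern the feed-forward algorithms of HKRT. They are also compatible with the reported experiments, which use 20 neurons.

## 2 Wide randomized recurrent networks

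### 2.1 The network and the algorithm

Let $X_0=x_0,X_1,\dots,X_N$ be a process in $\mathbb R^d$ with deterministic $x_0$, and let $\sigma=\tanh$. The network of width $K$ is
$$h_{-1}=0,\qquad P_j=AX_j+Wh_{j-1}+b,\qquad h_j=\sigma(P_j)\in\mathbb R^K .$$
The entries of $A$, $b$ and $W$ are independent centered Gaussians, independent of $X$. Their variances are $s_x^2$, $s_b^2$ and $s^2K^{2\gamma-1}$, where $s_x,s_b,s>0$ and $0<\gamma\le 1/2$. The gain of the network is thus $sK^\gamma$. **The case $\gamma=1/2$ is the width-independent sampling of HKRT.**

A *readout* at date $n$ is a function $\theta_0+\sum_i\theta_ih_n^i$ of $(X_1,\dots,X_n)$. We write $\Pi_n^K$ for the $L^2$ projection onto the readouts.

RRLSM works backwards in time. At each date it fits a readout to the discounted realized cash flows of $m$ paths, and it exercises when the payoff is at least the fitted value. Its price $p_0^{K,m}$ is the larger of the initial payoff and the average discounted cash flow on $m$ new paths. The true value is denoted by $U_0$.

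### 2.2 Limits of the readouts

Formal statements and proofs are in Appendices B and C.

**Theorem 1 (informal).** *Let $\gamma=1/2$ and $d(n-1)\ge34$. As $K\to\infty$, no readout approximates a fixed target better than the best function of the form*
$$u(X_1,\dots,X_{n-1})+v(X_1,\dots,X_{n-1})\cdot X_n .$$
*Affine functions of $X_n$ are approximated arbitrarily well.*

For example, if the inputs are independent standard normal variables and $n\ge35$, then $\Pi_n^KX_n\to X_n$, while $\Pi_n^K(X_n^2)\to1$.

For general $\gamma$, all polynomials in $X_n$ of degree at most $1/(2\gamma)$ are learned. Degrees of $3/(2\gamma)$ or more are lost once $d(n-1)>1+12/\gamma$. At date $n=2$ and for large $d$, the largest learned degree is exactly $\lfloor1/\gamma-1/2\rfloor$, provided $1/\gamma-1/2$ is not an integer.

### 2.3 Idea of the proof

The following heuristic describes the case $\gamma=1/2$. About $\sqrt K$ neurons are unsaturated on any given path, and each step amplifies perturbations by $K^{1/4}$. Near a given past, about $K^{3/4}$ neurons are therefore steep steps of slope $K^{1/4}$.

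These steps point in different directions and cannot cancel, which bounds the readout weights. Averaging over the past then reduces a $k$-th derivative in $X_n$ by the factor $K^{-k/4}$. The squared signal in degree $k$ is at most about $K^{3/4-k/2}$, which vanishes exactly when $k\ge2$.

## 3 Consequences for optimal stopping

### 3.1 Max call options

The first benchmark of HKRT is a max call without dividends, with $N=10$ and $d\ge5$. The next result, proved in Appendix D, covers it.

**Theorem 2 (informal).** *Let $\gamma=1/2$ and $d(N-2)\ge34$. For a Black–Scholes max call without dividends, the RRLSM price stays a positive distance below $U_0$ as first $m\to\infty$ and then $K\to\infty$.*

### 3.2 Nested networks

In their proof, HKRT add neurons one at a time and pad the earlier rows of $W$ with zeros. Then $W$ is lower triangular and the spaces of readouts increase with $K$. Their proposition asserts that the projections of the continuation values converge almost surely to these values. Appendix E shows that this fails.

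**Theorem 3 (informal).** *For the nested network and every $\eta>0$, there is a stopping problem with value $7/8$ such that, with probability at least $1-\eta$, the large-sample RRLSM price is at most $3/4+\eta$ at every width.*

The proof of HKRT carries over from the feed-forward case the argument that a prescribed finite network is eventually sampled approximately. In a recurrent network, the sampled copy must also be nearly uncoupled from all other neurons feeding into it. The probability of this decays with their number.

## 4 Related work

### 4.1 Universality of random reservoirs

Gonon, Grigoryeva and Ortega (2023) and Li and Yang (2025) prove universality for random reservoirs whose recurrent matrices have a specially designed structure. The closest negative result we know is due to Ballarin, Grigoryeva and Ortega (2025). At fixed width, they show that sufficiently large binary inputs destroy the memory of a network with an exactly saturating activation. Here the input law is fixed, the saturation comes from the width, and we identify the degree that survives.

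### 4.2 Networks with large gain

Mean-field theory sends the width to infinity at fixed gain (Sompolinsky, Crisanti and Sommers, 1988). Keup et al. (2021) and Bauer et al. (2026) use it to describe the rough dependence on inputs in strongly chaotic and binary networks, and the latter observe limited expressivity at large gain. The square-root growth of distances used in Appendix C is familiar from this literature. A limiting kernel does not determine the span of the neurons, because a readout can amplify components that vanish in the limit.

### 4.3 Lower bounds for random features

Ghorbani et al. (2021) prove that feed-forward random features act as polynomial regression when the width is polynomial in a growing dimension. Yehudai and Shamir (2019) and Hsu et al. (2021) give other lower bounds on the width. These obstructions disappear when the width tends to infinity for a fixed target, which is the regime studied here.

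Our proofs borrow Gaussian conditioning from Bolthausen (2014) and Bayati and Montanari (2011), and the Fourier method for occupation measures from Berman (1969). The test functions of Appendix B combine non-stationary phase with the idea behind ridgelets (Candès, 1999).

## 5 Conclusion

Increasing the width of a randomized recurrent network does not by itself make it universal. A convergence theorem for RRLSM needs an assumption on the scale or structure of the recurrent weights.

We do not claim that the threshold 34 is optimal, and we do not estimate the width at which the effect becomes visible. For $n\ge3$ and small $\gamma$, our bounds on the degree do not match. It also remains open which path-dependent coefficients $u$ and $v$ in Theorem 1 are attained.

## Appendix A. The network along a path

### A.1 Definitions

We write $\tilde{\mathbb P}$ for the law of the weights, $\mathbb Q$ for the law of $X$, and $a_i$ for the rows of $A$. Constants $c,C$ do not depend on $K$. We use that $\sigma'(z)\asymp e^{-2|z|}$. For $l\ge1$ we also use that $|\sigma^{(l)}|\le C_l\sigma'$ and that $e^{2z}\sigma^{(l)}(z)$ has a nonzero limit as $z\to\infty$.

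We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\varepsilon,C>0$ the event $|\xi|>K^\varepsilon\zeta$ has probability $O(K^{-C})$. In this appendix $X$ is any path independent of the weights with $X_0=x_0$ and $|X|\prec1$. It may depend on $K$, so the estimates are uniform over bounded sets of deterministic paths.

Put $q=K^{\gamma/2}\le K^{1/4}$, so that $W=sq^2K^{-1/2}G$ with $G$ standard Gaussian. Define
$$H_j=\big[q^{-(j-1)}\partial_{x_1}h_j,\dots,q^{-1}\partial_{x_{j-1}}h_j,\ \partial_{x_j}h_j\big],\qquad M_j=K^{-1/2}[h_j,\ qH_j],$$
where $H_0$ is empty. Then
$$[q^{-2}Wh_j,\ q^{-1}WH_j]=sGM_j,\qquad H_{j+1}=\operatorname{diag}(\sigma'(P_{j+1}))\,[q^{-1}WH_j,\ A].\tag{1}$$

### A.2 Preliminary results

The first lemma deals with the reuse of $W$ at every date.

**Lemma 4.** *Let $L$ be fixed. Suppose each $y_l\in\mathbb R^K$, $l\le L$, is a measurable function of $X,A,b,Gy_1,\dots,Gy_{l-1}$. Then there are a standard Gaussian $K\times L$ matrix $\Gamma$, independent of $(X,A,b)$, and random $c_l\in\mathbb R^L$ with $Gy_l=\Gamma c_l$ and $c_l\cdot c_{l'}=y_l\cdot y_{l'}$. In particular, $\|Wy\|_\infty\prec q^2K^{-1/2}|y|$ uniformly on the span of the $y_l$.*

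*Proof.* Apply Gram–Schmidt to obtain orthonormal vectors $e_l$, choosing a new direction measurably whenever $y_l$ provides none. The vector $e_l$ is determined by $X,A,b,Ge_1,\dots,Ge_{l-1}$. By induction, given these data, $G$ is still standard Gaussian on the orthogonal complement of $e_1,\dots,e_{l-1}$. Take $\Gamma=[Ge_1,\dots,Ge_L]$. ∎

The rows $\omega_i=(a_i,b_i,\Gamma_i)$ are i.i.d. Let a parameter $c$ range over a deterministic subset of a ball of radius $K^C$ in fixed dimension. Suppose $|F(\omega,c)|\le \bar F(1+|\omega|)^C$ and $\mathbb EF^2\le v$ on this set, with $\bar F\ge1$. Suppose also $|\nabla_cF|\le K^C(1+|\omega|)^C$ on the ball. Truncation, Bernstein's inequality and a union bound over a grid give
$$\sup_c\Big|\sum_iF(\omega_i,c)-K\,\mathbb EF(\omega_1,c)\Big|\prec\sqrt{Kv}+\bar F.\tag{2}$$
We may therefore evaluate such sums with $X$ and the $c_l$ *frozen* at deterministic values.

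**Lemma 5.** *Fix $n$. The Gram matrix of the columns of $[M_0,\dots,M_{n-1}]$ is $\Sigma+O_\prec(K^{-\delta})$ for some $\delta>0$. Here $\Sigma$ is a fixed positive definite diagonal matrix that depends on $X$ only through $x_0$. Moreover, for $1\le j\le n$ and deterministic $w\ge1$,*
$$\#\{i:|P_j^i|\le w\}\prec Kw/q^2.\tag{3}$$

*Proof.* For $M_0$ the claim follows from Hoeffding's inequality. Suppose it holds for $M_0,\dots,M_j$. By Lemma 4, $sGM_l=[\Gamma c_l,\Gamma C_l]$ for $l\le j$. By (1), a generic row of $\sqrt K M_{l+1}$ is
$$\big(\sigma(P_{l+1}),\ q\sigma'(P_{l+1})\eta_l,\ q\sigma'(P_{l+1})a\big),$$
where $P_{l+1}=a\cdot X_{l+1}+b+q^2\Gamma c_l$ and $\eta_l=\Gamma C_l$.

Freeze the parameters. The variables $P_{l+1}/q^2$ and $\eta_l$ for $l\le j$, together with $a$ and $b$, are jointly centered Gaussian. After decreasing $\delta$, their covariance is within $O(K^{-\delta})$ of a fixed positive definite diagonal matrix. The products of two row entries have the following means.

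- The mean of $\sigma(P_{j+1})^2$ is $1-O(q^{-2})$.
- A product of two factors $\sigma$ from different dates has mean $O(K^{-\delta})$, because $\sigma$ is odd.
- A product with exactly one factor $q\sigma'$ has mean $O(q^{-1})$. With two such factors from different dates, the mean is $O(q^{-2})$.
- As a function of $P_{j+1}/q^2$, the factor $q^2\sigma'(P_{j+1})^2$ is an approximate Dirac mass at zero of weight $\int\sigma'^2$. The remaining block is therefore a fixed positive multiple of $\operatorname{Cov}(\eta_j,a)$, up to $O(K^{-\delta})$.

Apply (2) with $\bar F=v=Cq^2$. The empirical means differ from these values by $O_\prec(K^{-1/4})$, which completes the induction. For (3), apply (2) to $\exp(-(P_j/w)^2)$, whose mean is at most $Cw/q^2$. ∎

Given a deterministic past $y=(x_1,\dots,x_{n-1})$ and $v\in\mathbb R^{d(n-1)}$, define
$$y(v)=\big(x_j+q^{-(n-1-j)}v_j\big)_{1\le j<n},\qquad Z(v)=Wh_{n-1}(y(v))+b .$$
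Note that $\nabla Z(0)=WH_{n-1}$.

**Lemma 6.** *For every fixed multi-index $\nu\ne0$, we have $\sup_{|v|\le1}\|\partial^\nu Z(v)\|_\infty\prec q$.*

*Proof.* Fix $v$ and an order $r$, and put $\epsilon_j=q^{-(n-1-j)}$. We show by induction that $\|\partial_v^\nu P_j\|_\infty\prec\epsilon_j$ for $1\le|\nu|\le r$. This is clear for $j=1$. If it holds for some $j<n$, the chain rule and (3) give
$$|\partial^\nu h_j|\prec\epsilon_j\Big(\sum_i\sigma'(P_j^i)^2\Big)^{1/2}\prec\epsilon_j\sqrt K/q .$$
Lemma 4 applies to the states and their derivatives up to order $r$, listed by date. It gives $\|W\partial^\nu h_j\|_\infty\prec q\epsilon_j=\epsilon_{j+1}$. The derivatives of the input term satisfy the same bound. At $j=n$ we obtain $\epsilon_n=q$.

Derivatives of order $r+1$ are bounded by a polynomial in $K$, $\|A\|$ and $\|W\|$. A union bound over a grid therefore gives the supremum. ∎

## Appendix B. Functions that are lost

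### B.1 Statement

Let $p=d(n-1)$. Let $\mathcal P_k$ be the space of square integrable functions of $(X_1,\dots,X_n)$ that, for almost every past, are polynomials of degree at most $k$ in $X_n$.

**Theorem 7.** *Suppose $(X_1,\dots,X_n)$ takes values in $O^n$, where $O\subset\mathbb R^d$ is open and connected, and has a positive continuous density $\rho$ there. Let $k\ge2$ be an integer with*
$$p>2k-2,\qquad\gamma(p-1)>12,\qquad\gamma\Big(k+\frac12\Big)>1+\frac{4k}{p-1}.\tag{4}$$
*Then $\|\Pi_n^Kf\|\to0$ in $\tilde{\mathbb P}$-probability for every $f\perp\mathcal P_{k-1}$. Consequently, every square integrable $f$ satisfies*
$$\|f-\Pi_n^Kf\|\ge\operatorname{dist}(f,\mathcal P_{k-1})-o_{\tilde{\mathbb P}}(1).$$

For $\gamma=1/2$ and $k=2$, condition (4) reads $p\ge34$. Whenever $\gamma(p-1)>12$, it holds with $k=\lceil3/(2\gamma)\rceil$.

### B.2 Preliminary results

The main step is deterministic. Let $B_t\subset\mathbb R^p$ be the closed ball of radius $t$, and let $B=B_1$. Fix $\delta>0$, an integer $r\ge k$ with $r\delta\ge p+10$, and a smooth function $\zeta$ supported in $B_{1/4}$.

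**Lemma 8.** *Let $z_1,\dots,z_K$ be smooth on $B_2$, and put $J_i=\nabla z_i(0)$. Suppose that $\lambda,\Lambda>0$ satisfy*

1. *$|J_i|\le\Lambda$, and $|tJ_i+t'J_j|\ge\lambda\sqrt{t^2+t'^2}$ for all $i\ne j$ and $t,t'\in\mathbb R$;*
2. *$|\partial^\nu z_i|\le\lambda K^{-\delta}$ on $B_2$ for $2\le|\nu|\le r+1$;*
3. *$K^{2\delta}\Lambda\le\lambda^2$ and $\Lambda\le K$.*

*Let $I=\{i:|z_i(0)|\le|J_i|/2\}$. For large $K$, every function $R=\theta_0+\sum_i\theta_i\sigma(z_i)$ satisfies*
$$\sum_i\Big|\theta_i\int\zeta\,\sigma^{(k)}(z_i)\Big|\le C\Big[\Big(\frac{K^\delta}{\lambda}\sum_{i\in I}|J_i|^{1-2k}\Big)^{1/2}+\frac1K\Big]\,\|R\|_{L^2(B)} .$$

*Proof.* By homogeneity, assume $\|R\|_{L^2(B)}\le1$. The hypotheses give $|J_i|\ge\lambda\ge K^{2\delta}$ and $\nabla z_i=J_i+o(|J_i|)$ on $B_2$. Fix a smooth function $0\le\chi_0\le1$ supported in $B$ and equal to one on $B_{3/4}$.

*Step 1: different neurons are almost orthogonal.* For $i\ne j$, let $\mathcal J(u)$ be the Jacobian of $(z_i,z_j)$ and let $\mathcal J^+$ be the pseudo-inverse of $\mathcal J(0)$. Then $\|\mathcal J^+\|\le1/\lambda$, and $\mathcal J(u)\mathcal J^+$ is within $O(K^{-\delta})$ of the identity in $C^r$. The vector field $V=\mathcal J^+(\mathcal J\mathcal J^+)^{-1}e_1$ satisfies
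$$V\cdot\nabla z_i=1,\qquad V\cdot\nabla z_j=0,\qquad\|V\|_{C^r}\le C/\lambda .$$

Let $\psi$ be smooth and supported in $[-1,1]$. Let $\chi$ be supported inside $B_2$, with $|\partial^\nu\chi|\le C\ell^{-|\nu|}$ for $|\nu|\le r$ and some $\ell\le1$. Integrating by parts $r$ times along $V$ gives, for smooth $f$,
$$\Big|\int\chi\,\psi^{(r)}\Big(\frac{z_i-t}{L}\Big)f(z_j)\Big|\le C\|\psi\|_\infty\Big(\frac{L}{\lambda\ell}\Big)^r\sup|f(z_j)|.\tag{5}$$
The supremum is over $\operatorname{supp}\chi\cap\{|z_i-t|\le L\}$.

*Step 2: a bound that includes the saturated neurons.* We claim that
$$\Theta:=\max_i\max_B|\theta_i|\sigma'(z_i)\le CK^p.\tag{6}$$
Let $i$ attain the maximum and put $J=|J_i|$. Since $\sigma$ is odd, we may assume $z_i(0)\ge0$.

Let $\varrho$ be the largest radius in $[0,1-10/J]$ with $t:=\min_{B_\varrho}z_i\ge0$, and let $u_1$ attain this minimum. Either $t=0$ or $\varrho=1-10/J$. In both cases $t\le\min_B|z_i|+20$, so $|\theta_i|\sigma'(t)\ge c\Theta$. Moreover, $u_1=-\varrho\nabla z_i(u_1)/|\nabla z_i(u_1)|$.

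Put $\ell=\Lambda^{-1/2}$, so that $\lambda\ell\ge K^\delta$, and consider the slab
$$\mathcal S=\{u:|u-u_1|\le\ell,\ |z_i(u)-t|\le1\}.$$
For $u\in\mathcal S$, Taylor's formula gives $|\nabla z_i(u_1)\cdot(u-u_1)|\le2$. Hence $|u|^2\le\varrho^2+8/J+\ell^2<1$, and $\mathcal S\subset B$.

Fix a smooth $\psi_0\ge0$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Set
$$\chi=\chi_0\Big(\frac{\cdot-u_1}{\ell}\Big),\qquad\psi(y)=\psi_0(y)\frac{\sigma^{(r)}(t+y)}{\sigma'(t)},\qquad T=\chi\,\psi^{(r)}(z_i-t).$$
The function $T$ is supported in $\mathcal S$ and bounded uniformly in $t$. Integration by parts along one of the fields $V$ gives
$$\int T\,(\sigma(z_i)-\sigma(t))=(-1)^r\int\chi\,\psi_0(z_i-t)\frac{\sigma^{(r)}(z_i)^2}{\sigma'(t)}+O\big(K^{-\delta}\sigma'(t)|\mathcal S|\big).$$

On lines parallel to $J_i$, the slope of $z_i$ lies in $[J/2,2J]$. Thus $|\mathcal S|\le C\ell^{p-1}/J$, and each such line within distance $\ell/20$ of $u_1$ crosses the whole slab inside $\{\chi=1\}$. Also $\int_{-1/2}^{1/2}\sigma^{(r)}(t+y)^2dy\ge c\sigma'(t)^2$ uniformly in $t$. The last display therefore has modulus at least $c\sigma'(t)\ell^{p-1}/J\ge c\sigma'(t)K^{-p}$.

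Now write
$$R=R(u_1)+\sum_j\theta_j\big(\sigma(z_j)-\sigma(z_j(u_1))\big).\tag{7}$$
Each summand is at most $4\Lambda\Theta$ in modulus on $B$, and so $|R(u_1)|\le C+4K^2\Theta$. Integrate (7) against $T$, using (5) for the constant and for $j\ne i$. This yields $c\Theta K^{-p}\le C+C\Theta K^{2-r\delta}$, which proves (6).

*Step 3: a square-sum bound.* Put $L=\lambda K^{-\delta}\ge K^\delta$. Now let $\psi$ be a fixed smooth function supported in $[-1,1]$ with $\psi^{(r-1)}=1$ on $[-1/2,1/2]$. For $i\in I$, set $T_i=\chi_0\psi^{(r)}(z_i/L)$. Then $\|T_i\|^2\le CL/|J_i|$, and one integration by parts gives
$$\langle T_i,\sigma(z_i)\rangle=-L\int\chi_0\,\psi^{(r-1)}(z_i/L)\,\sigma'(z_i)+O\Big(\frac{L^2}{\lambda|J_i|}\Big).$$
Every line parallel to $J_i$ within distance $1/10$ of the origin contains a zero of $z_i$ in $B_{2/3}$. The region $|z_i|>L/2$ contributes $O(e^{-L})$ to the integral. Hence $|\langle T_i,\sigma(z_i)\rangle|\ge cL/|J_i|$. The existence of a zero also gives $|\theta_i|\le\Theta$.

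By (5), (6) and (7), for distinct $i,j\in I$,
$$\langle T_i,R\rangle=\theta_i\langle T_i,\sigma(z_i)\rangle+O(K^{-8}),\qquad\langle T_i,T_j\rangle=O(K^{-10}).$$
The functions $(|J_i|/L)^{1/2}T_i$ thus have a Gram matrix of bounded norm. Bessel's inequality gives
$$\sum_{i\in I}\theta_i^2L/|J_i|\le C.\tag{8}$$

*Step 4: conclusion.* Integrating by parts $k$ times along $J_i/(J_i\cdot\nabla z_i)$ gives $|\int\zeta\sigma^{(k)}(z_i)|\le C|J_i|^{-k}$. Together with (8) and Cauchy–Schwarz, this bounds the sum over $I$.

For $i\notin I$, we have $|z_i|\ge\min_B|z_i|+\lambda/5$ on $B_{1/4}$. By (6), these indices contribute at most $CK^{p+1}e^{-2\lambda/5}\le1/K$. ∎

### B.3 Proof of Theorem 7

Fix $\varphi\in C_c^\infty(O^n)$ and a derivative $\partial^\beta$ of order $k$ in $x_n$. Normalize $\int\zeta=1$. For small $\delta>0$, put
$$\varepsilon=K^{-2/(p-1)-\delta},\qquad\kappa=\varepsilon K^{-2\delta},\qquad\lambda=\varepsilon\kappa q,\qquad\Lambda=\kappa qK^\delta .$$
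For a fixed past $y$, we verify the hypotheses of Lemma 8 for $z_i(u)=a_i\cdot x_n+Z_i(\kappa u)$.

Hypothesis 3 holds for small $\delta$, because $\lambda^2/\Lambda=K^{\gamma/2-6/(p-1)-6\delta}$. Lemma 6 gives hypothesis 2 and $|J_i|\le\Lambda$ with probability tending to one.

Next, condition on $A,b,GM_0,\dots,GM_{n-2}$. These data determine $M_{n-1}$. By (1) and the proof of Lemma 4, the vectors $(Z_i(0)/q^2,\nabla Z_i(0)/q)$ are conditionally independent and Gaussian. Their covariance is $s^2M_{n-1}^\top\Pi^\perp M_{n-1}$, where $\Pi^\perp$ projects away from the columns of $M_0,\dots,M_{n-2}$. By Lemma 5, we may assume that its eigenvalues lie in $[c,C]$.

The probability that $\nabla Z_i(0)/q$ lies within $\sqrt2\varepsilon$ of a given line is then $O(\varepsilon^{p-1})$. Since $K^2\varepsilon^{p-1}\to0$, a union bound gives hypothesis 1. Furthermore, since $2k-2<p$, the conditional expectation satisfies
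$$\mathbb E\big[\mathbf 1_{\{|Z_i(0)|\le|J_i|\}}|J_i|^{1-2k}\big]\le Cq^{-2}(\kappa q)^{2-2k}.$$

For $x_n$ in a bounded set, we have $\max_i|a_i\cdot x_n|\le\lambda/2$ with probability tending to one. Then $i\in I$ implies $|Z_i(0)|\le|J_i|$. By Markov's inequality, with probability tending to one,
$$\frac{K^\delta}\lambda\sum_{i\in I}|J_i|^{1-2k}\le K^{1-\gamma(k+1/2)+4k/(p-1)+O(\delta)}$$
for all these $x_n$ at once. By (4), the exponent stays below a negative constant as $\delta\to0$.

For a readout $R$, define
$$\bar R(y,x_n)=\int\zeta(u)R(y(\kappa u),x_n)\,du,\qquad R^*(y,x_n)^2=\int_BR(y(\kappa u),x_n)^2du .$$
We have $\partial^\beta\bar R=\sum_i\theta_ia_i^\beta\int\zeta\sigma^{(k)}(z_i)$ and $\max_i|a_i^\beta|\prec1$. Call $y$ *good* if the events above occur and $\max_i|a_i^\beta|\le K^\delta$. For good $y$, Lemma 8 gives
$$|\partial^\beta\bar R|\le K^{-c}R^*\quad\text{on }\operatorname{supp}\varphi,$$
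simultaneously for all readouts. By Fubini's theorem, the volume $\epsilon_K$ of the part of $\operatorname{supp}\varphi$ where $y$ is not good tends to zero in probability.

Let $\|R\|\le1$. Since $\rho$ is locally bounded below, $\int_{\operatorname{supp}\varphi}R^{*2}\le C$. Moving the translation onto $\partial^\beta\varphi$ gives $|\int(R-\bar R)\partial^\beta\varphi|\le C\kappa$. We integrate by parts in $x_n$ for good $y$, and use Cauchy–Schwarz elsewhere. This gives
$$\big\|\Pi_n^K(\partial^\beta\varphi/\rho)\big\|=\sup_{\|R\|\le1}\Big|\int R\,\partial^\beta\varphi\,dx\Big|\le C\big(\kappa+K^{-c}+\epsilon_K^{1/2}\big)\to0 .$$

A function is orthogonal to all $\partial^\beta\varphi/\rho$ exactly when its distributional derivatives of order $k$ in $x_n$ vanish, that is, when it belongs to $\mathcal P_{k-1}$. So these functions span a dense subspace of $\mathcal P_{k-1}^\perp$. This proves the first assertion. The second follows from $\|f-\Pi_n^Kf\|^2=\|f\|^2-\|\Pi_n^Kf\|^2$. ∎

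## Appendix C. Polynomials that are learned

**Theorem 9.** *Suppose $X$ has finite moments of all orders, and let $n,k\ge1$ satisfy*
$$\gamma\big[1+(2k-1)(1-2^{1-n})\big]<1.\tag{9}$$
*Then $\|f-\Pi_n^Kf\|\to0$ in $\tilde{\mathbb P}$-probability for every polynomial $f$ in $X_n$ of degree at most $k$.*

*Proof.* Condition (9) is monotone in $k$, so it suffices to treat $X_n^\beta$ with $|\beta|=k$. Let $\hat P_j$ and $\hat h_j$ belong to the reference path $(x_0,0,\dots,0)$, and put $w_j=q^{2-2^{2-j}}$.

We first show $\|P_j-\hat P_j\|_\infty\prec w_j$. This is clear for $j=1$. If it holds for $j$, the neurons with $|P_j^i|>K^\varepsilon w_j$ contribute negligibly to $h_j-\hat h_j$. Then (3) gives $|h_j-\hat h_j|^2\prec Kw_j/q^2$. By Lemma 4, $\|P_{j+1}-\hat P_{j+1}\|_\infty\prec q\sqrt{w_j}=w_{j+1}$.

By Lemmas 4 and 5, we can now write
$$P_n^i=a_i\cdot X_n+b_i+\Gamma_ic,\qquad\hat P_n^i=b_i+\Gamma_i\hat c .$$
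Here $|c-\hat c|\prec w_n$ and $|c|=t_0q^2(1+O_\prec(K^{-\delta}))$ for a constant $t_0>0$. Put $D=w_nK^\delta$. By (9), we can take $\delta$ so small that $D\le q^2K^{-\delta}$ and $q^2D^{2k-1}\le K^{1-\delta}$.

Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi^{(k-1)}(0)=1$. With $\mathrm{He}_\beta$ the Hermite polynomial, set
$$\theta_i=\mathrm{He}_\beta(a_i/s_x)\,\psi(\hat P_n^i/D).$$
These weights depend only on the network.

Freeze $X_n=x$, $c$ and $\hat c$, with $|x|\le K^\varepsilon$ and $|c-\hat c|\le w_nK^\varepsilon$ for small $\varepsilon$. Gaussian integration by parts in $a$ gives
$$\mathbb E[\theta\,\sigma(P)]=(s_xx)^\beta\,\mathbb E\big[\psi(\hat P/D)\sigma^{(k)}(P)\big].$$
Write $\hat P=\varrho P+\xi$ with $\xi$ independent of $P$. Both $q^2|\varrho-1|$ and the standard deviation of $\xi$ are $O(w_nK^\varepsilon)$. Let $\phi$ be the density of $P$, and put $\Phi(z)=\phi(z)\,\mathbb E\psi((\varrho z+\xi)/D)$. Leibniz's rule gives
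$$\Phi^{(k-1)}(z)=\phi(0)D^{1-k}\big(1+O((1+|z|)K^{-\delta/2})\big).$$
Since $\int\sigma^{(k)}\Phi=(-1)^{k-1}\int\sigma'\Phi^{(k-1)}$, there is a constant $c_0\ne0$ with
$$\mathbb E[\theta\,\sigma(P)]=c_0x^\beta D^{1-k}q^{-2}\big(1+O(K^{-\delta/2})\big).$$

Apply (2) with $v=CD/q^2$ and $\bar F=C$. We obtain
$$\frac{q^2D^{k-1}}{c_0K}\sum_i\theta_ih_n^i-X_n^\beta\prec K^{-\delta/2}+\Big(\frac{q^2D^{2k-1}}K\Big)^{1/2}\le2K^{-\delta/2}.$$
The fourth moment of the left side is polynomially bounded in $K$. Its second moment, taken over the path and the weights, therefore tends to zero. ∎

**Corollary 10.** *Suppose $X$ satisfies the distributional assumptions of Theorems 7 and 9, and $X_n$ is independent of the past. For every square integrable $f(X_n)$, the projection $\Pi_n^Kf$ converges in $L^2$, in $\tilde{\mathbb P}$-probability, to the best polynomial approximation $f_*$ of degree at most $k_*$ in the following cases:*

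1. *$\gamma=1/2$, $d(n-1)\ge34$ and $k_*=1$;*
2. *$n=2$, $1/\gamma-1/2\notin\mathbb N$, $d$ is sufficiently large and $k_*=\lfloor1/\gamma-1/2\rfloor$.*

*Proof.* By independence, $f-f_*\perp\mathcal P_{k_*}$. Apply Theorem 7 with $k=k_*+1$ to $f-f_*$, and Theorem 9 to $f_*$. For $n=2$, condition (9) reads $\gamma(k+1/2)<1$. ∎

## Appendix D. Non-convergence of the max call price

Let $X$ be a non-degenerate Black–Scholes model without dividends, with one-step discount factor $\alpha\le1$. Let $g(x)=(\max_ix^i-S)_+$ with strike $S>0$.

**Theorem 11.** *If $\gamma=1/2$ and $d(N-2)\ge34$, there is $c>0$ such that*
$$\tilde{\mathbb P}\Big(\limsup_{m\to\infty}p_0^{K,m}\le U_0-c\ \text{ almost surely}\Big)\to1\quad\text{as }K\to\infty .$$

*Proof.* Put $n=N-1$, $Q=\alpha\mathbb E[g(X_N)\mid X_n]$ and $R_K=\Pi_n^KQ$. We claim that, for some $c_1>0$,
$$\tilde{\mathbb P}\big(\mathbb Q(R_K<g(X_n))\ge c_1\big)\to1.\tag{10}$$

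Suppose not, and let $(f_l)$ be dense in $\mathcal P_1^\perp$. By Theorem 7, for each $j$ there are a width $K_j$ and a realization of the weights with $\mathbb Q(R_{K_j}<g(X_n))<1/j$ and $\|\Pi_n^{K_j}f_l\|<1/j$ for $l\le j$. The functions $R_{K_j}$ have norm at most $\|Q\|$. They have mean $\mathbb EQ$, because constants are readouts. A weak limit point $F$ therefore satisfies
$$F\in\mathcal P_1,\qquad F\ge g(X_n),\qquad\mathbb EF=\mathbb EQ .$$
An affine function that dominates $g$ on the positive orthant has nonnegative intercept and all slopes at least one. Hence
$$\mathbb EF\ge\sum_i\mathbb EX_n^i=\alpha\sum_i\mathbb EX_N^i>\alpha\mathbb Eg(X_N)=\mathbb EQ,$$
a contradiction. This proves (10).

Let $C_l(x)=\mathbb E[\alpha^{N-l}g(X_N)\mid X_l=x]$. For $l<N$, Jensen's inequality gives
$$C_l(x)\ge\mathbb E[g(\alpha^{N-l}X_N)\mid X_l=x]>g(x).$$
It is strict because the transition law has full support in the orthant, where $g$ is not affine. Since $\alpha^lC_l(X_l)$ is a martingale, $U_0=C_0(x_0)>g(x_0)$. Every stopping time $\tau$ satisfies
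$$U_0-\mathbb E[\alpha^\tau g(X_\tau)]\ge\mathbb E[\Delta\mathbf 1_{\{\tau<N\}}],\qquad\Delta=\min_{l<N}\alpha^l(C_l-g)(X_l)>0 .$$

For fixed weights, the law of large numbers shows that the fitted readout at date $n$ converges to $R_K$ in $L^2$, almost surely. The algorithm stops before $N$ whenever this readout is at most $g(X_n)$. The lower limit of its loss is thus at least $\mathbb E[\Delta\mathbf 1_{\{R_K<g(X_n)\}}]$. On the event in (10), this is at least $\inf\{\mathbb E[\Delta\mathbf 1_E]:\mathbb Q(E)\ge c_1\}>0$.

Finally, given the training paths, the evaluation average has centered fourth moment $O(m^{-2})$. By Borel–Cantelli, its sampling error tends to zero almost surely. ∎

## Appendix E. Non-convergence for the nested network

### E.1 Definitions and statement

Let $A$ and $b$ now have infinitely many rows. Let $W$ be infinite and lower triangular, with independent $N(0,s^2)$ entries on and below the diagonal. The network of width $K$ consists of the first $K$ neurons.

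Put $p=34$ and $d=2p$. Let $U$ be uniform on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^p$, and let $Y$ be an independent binomial $(p,1/2)$ variable. With $\iota(u)=(\cos u_j,\sin u_j)_{j\le p}$, set
$$X_0=0,\qquad X_1=\iota(U),\qquad X_2=X_3=(Y,0,\dots,0).$$

**Theorem 12.** *For every $\eta>0$ there is a centered function $F(X_1,X_2)$ with values $\pm1$ such that*
$$\tilde{\mathbb P}\Big(\sup_K\|\Pi_2^KF\|^2\le\eta\Big)\ge1-\eta .$$
*The undiscounted stopping problem with payoffs $0,\ 0,\ 3/4,\ (1+F)/2$ has value $7/8$. On the event above, $\limsup_mp_0^{K,m}\le3/4+\eta$ almost surely for every $K$.*

Path-dependent payoffs of this kind are allowed in Appendix C of HKRT.

### E.2 Preliminary results

Put $\mu=Wh_0+b$, so that $h_1^l(u)=\sigma(a_l\cdot\iota(u)+\mu_l)$. Let $z_k(u)=b_k+\sum_{l\le k}W_{kl}h_1^l(u)$. Then
$$\mathbb E[(-1)^Yh_2^k\mid U]=(-a_{k1}/2)^p\,\Psi_k(z_k(U)),\qquad\Psi_k(z)=\int_{[0,1]^p}\sigma^{(p)}\Big(z+a_{k1}\sum_jt_j\Big)dt.\tag{11}$$
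Almost surely $z_k$ is nonconstant, so we can define $\psi_k=\Psi_k(z_k)/\|\Psi_k(z_k)\|\in L^2(\mathbb T)$. Given $\mathcal G$, the $\sigma$-field generated by $A$, $b$ and $\mu$, the $z_k$ are independent Gaussian fields.

**Lemma 13.** *Let $D=k^{1/4}$ and $E_k=\{\|\nabla z_k\|_\infty+\|\nabla^2z_k\|_\infty\le D^{1.01}\}$. Almost surely, $E_k$ occurs for all large $k$. Almost surely, for all large $k$ and all $\varphi\in L^2(\mathbb T)$,*
$$\mathbb E[\langle\psi_k,\varphi\rangle^2\mathbf 1_{E_k}\mid\mathcal G]\le Ck^{-17/8}\|\varphi\|^2 .$$

*Proof. Step 1: the fields $z_k$.* Given $b$, the $\mu_l$ are independent Gaussians, independent of $A$, with means $O(\sqrt{\log l})$ and variances asymptotic to $cl$. Chernoff's bound for $\#\{l\le k:|\mu_l|\le\log^2k\}$ and Kolmogorov's strong law give, almost surely for large $k$,
$$\sum_{l\le k}\sup_u\sigma'(P_1^l(u))\le k^{1/2+o(1)},\qquad\sum_{l\le k}a_la_l^\top\mathbf 1_{\{|a_l|,|\mu_l|\le1\}}\succeq c\sqrt k\,\mathrm{Id}.$$

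Let $e_k$ be the unit vector along $(h_0^l)_{l\le k}$. Given $\mathcal G$, row $k$ of $W$ has covariance $s^2(\mathrm{Id}-e_ke_k^\top)$ and mean $O(\sqrt{\log k})\,e_k$. The entries of $e_k$ are $O(k^{-1/2})$.

By the first bound, every derivative of $e_k\cdot(h_1^l)_{l\le k}$ of fixed positive order is at most $k^{o(1)}$. Each such derivative of $z_k$ has conditional mean at most $k^{o(1)}$ in modulus and variance at most $D^{2+o(1)}$. Gaussian moment bounds, Sobolev's inequality and Borel–Cantelli prove the claim about $E_k$. The second bound gives
$$\operatorname{Var}(z_k(u)-z_k(u')\mid\mathcal G)\ge cD^2|u-u'|^2.\tag{12}$$
All expectations below are conditional on $\mathcal G$.

*Step 2: oscillating neurons.* By (12) and Schur's test,
$$\mathbb E|\langle e^{i\omega z_k},\varphi\rangle|^2\le\|\varphi\|^2\sup_u\int e^{-c\omega^2D^2|u-u'|^2}du'\le C(|\omega|D)^{-p}\|\varphi\|^2 .$$
We have $|\hat\Psi_k(\omega)|\le|\omega|^{p-1}|\widehat{\sigma'}(\omega)|$. Fourier inversion and Minkowski's inequality yield $\mathbb E\langle\Psi_k(z_k),\varphi\rangle^2\le CD^{-p}\|\varphi\|^2$. The event $\|\Psi_k(z_k)\|^2\ge D^{-p/2}$ therefore contributes at most $CD^{-p/2}\|\varphi\|^2$.

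*Step 3: the remaining neurons are localized.* Assume $E_k$ and $\|\Psi_k(z_k)\|^2<D^{-p/2}=D^{-17}$. Since $a_{k1}=O(\sqrt{\log k})$, there is $t_k=O(\sqrt{\log k})$ such that $|\Psi_k(z)|=k^{o(1)}e^{-2|z|}$ uniformly for $|z|\ge t_k$.

Consider a point $u$ with $|\nabla z_k(u)|>D^{3/4}$, and let $\ell=D^{-1/3}$. Within distance $2\ell$ of $u$, the gradient changes by $o(D^{3/4})$. Moving a distance $\ell$ along or against $\nabla z_k(u)$ thus changes $z_k$ by at least $\ell|\nabla z_k(u)|/2\ge D^{5/12}/2$.

If $|z_k(u)|\le D^{1/3}$, every parallel line within distance $\ell/20$ of $u$ crosses the band $t_k\le z_k\le t_k+1$. This gives
$$\|\Psi_k(z_k)\|^2\ge k^{-o(1)}\ell^{p-1}D^{-1.01}>D^{-17},$$
contrary to our assumption. So $|z_k(u)|>D^{1/3}$, and there is a point $u'$ with $|z_k(u')|=|z_k(u)|-D^{1/3}/2$. Integrating $\Psi_k(z_k)^2$ over the ball of radius $1/k$ around $u'$ shows that $|\psi_k(u)|\le k^Ce^{-D^{1/3}}$.

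Hence $\psi_k$ is negligible outside $S_k=\{|\nabla z_k|\le D^{3/4}\}$, and
$$\langle\psi_k,\varphi\rangle^2\le2\|\varphi\mathbf 1_{S_k}\|^2+k^{-3}\|\varphi\|^2 .$$
By (12), the covariance of $\nabla z_k(u)$ is at least $cD^2\,\mathrm{Id}$. Each $u$ therefore belongs to $S_k$ with probability at most $CD^{-p/4}=Ck^{-17/8}$. Taking expectations completes the proof. ∎

### E.3 Proof of Theorem 12

Since $\sum_kk\cdot k^{-17/8}<\infty$, Lemma 13 and conditional independence give $\sum_{j<k}\langle\psi_j,\psi_k\rangle^2<\infty$ almost surely. For some random $k_0$, the Gram matrix of $(\psi_k)_{k>k_0}$ is therefore at least $\mathrm{Id}/2$. The projection of any $f$ onto their closed span has squared norm at most $2\sum_{k>k_0}\langle\psi_k,f\rangle^2$.

Let $(f_l)$ be the Rademacher functions of the first coordinate of $\mathbb T$. They take the values $\pm1$ and tend weakly to zero. By Lemma 13 and conditional dominated convergence, $\sum_k\langle\psi_k,f_l\rangle^2\to0$ in probability.

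Let $\Pi$ project onto the closed span of all the $\psi_k$. It differs from the previous projection by an operator of finite rank. Hence $\|\Pi f_l\|\to0$ in probability.

Put $F=(-1)^Yf_l(U)$. For a readout $R$ of any width, (11) shows that $\mathbb E[(-1)^YR\mid U]$ lies in the span of the $\psi_k$. Its norm is at most $\|R\|$. Thus $|\langle F,R\rangle|\le\|\Pi f_l\|\,\|R\|$, and so $\sup_K\|\Pi_2^KF\|\le\|\Pi f_l\|$. A large $l$ gives the first assertion.

Since $F$ is known at date 2, the value is $\mathbb E\max(3/4,(1+F)/2)=7/8$. As $m\to\infty$, the fitted continuation value at date 2 converges to $(1+\Pi_2^KF)/2$. By Chebyshev's inequality, the probability that it exceeds $3/4$ has upper limit at most $4\|\Pi_2^KF\|^2$. The algorithm earns at most 1 on this event and at most $3/4$ otherwise. The evaluation error vanishes as in Appendix D, so $\limsup_mp_0^{K,m}\le3/4+\|\Pi_2^KF\|^2$. ∎
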